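# Nonlinear random matrix theory for arbitrary weights and data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennington and Worah showed that the limiting spectrum of $YY^T/m$, with $Y=f(WX)$, obeys a quartic equation when $W$ and $X$ are Gaussian matrices of comparable dimensions. We determine the spectrum with no model for the coordinates. The rows of $W$ and the columns of $X$ are sampled independently from two arbitrary distributions, the input dimension is unrestricted, and $f(w\cdot x)$ may be replaced by any kernel with bounded second moment. The quartic becomes a pair of operator equations, whose solution minimizes a convex functional. We prove that these equations give the spectrum under two conditions: Lindeberg's condition, and that a typical neuron or sample is not strongly correlated with any other. Provided no variance escapes to infinity, the two conditions are also necessary. As applications, we extend the quartic law to entries with only two moments at every polynomial scale, treat dependent anisotropic weights and data, and find a sextic law for sparse networks.

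**Keywords:** Random features, Gram matrices, Cavity method.

## 1. Introduction

At initialization, a layer of a neural network is a random matrix $Y=f(WX)$. The eigenvalues of its Gram matrix control the conditioning of the next layer and the training error of a linear readout. Pennington and Worah (2017) computed their limiting distribution for Gaussian $W$ and $X$, when the input dimension, the width and the number of samples grow proportionally. The answer depends on $f$ through two Gaussian integrals, $\eta$ and $\zeta$.

Weights and data may, however, be sparse, anisotropic or dependent across coordinates, and the width may far exceed the input dimension. The pre-activations then need not be approximately Gaussian. What survives is that neurons are drawn independently of one another, and so are samples. We ask when this structure alone yields a closed equation for the spectrum.

### 1.1 Our contribution

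We study $Y_{ij}=k(w_i,x_j)$ for an arbitrary kernel $k$, which may change with the size of the matrix. Theorem 1 associates a probability measure $\rho_k$ with every such kernel and proves three things about it.

- It always bounds the expected log-determinant of the regularized Gram matrix from above, up to a logarithmic term.
- It approximates the spectrum under two conditions, one on single entries and one on pairs of rows or columns.
- If the first moment of $\rho_k$ is uniformly integrable, it approximates the spectrum only under these conditions.

We assume no smoothness, no independence of coordinates, and no concentration of quadratic forms.

### 1.2 Applications of our results

For i.i.d. entries, the quartic law needs only finite variance, and it persists when the width and the sample size are of order $n_0^\ell$, where $n_0$ is the input dimension. For Lipschitz $f$, the general law holds whenever weights and data satisfy Poincaré inequalities, even at superpolynomial width. For sparse weights and data, a third constant joins $\eta$ and $\zeta$, and even activations no longer produce the Marchenko–Pastur law in general.

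### 1.3 Related work

Benigni and Péché (2021) extended the quartic law to light-tailed i.i.d. entries and analytic $f$. Piccolo and Schröder (2021) added a bias, and Dabo and Male (2024) a variance profile. Louart et al. (2018) and Fan and Wang (2020) allow deterministic data, with weights that are Gaussian or functions of Gaussians. The near-orthogonality assumed by Fan and Wang is a quantitative relative of our condition (A2). Guionnet and Piccolo (2025) describe, through moments, a different class of limits for heavy-tailed weights. We make no claim to recover those.

Polynomial scalings were treated by Hu et al. (2024) for weights and data on spheres. For symmetric inner-product kernels they were treated by Lu and Yau (2022) and, for i.i.d. entries with all moments, by Dubova et al. (2023).

The closest work in generality is Defilippis et al. (2024). They analyze regression with a general feature map through its singular values, assuming concentration of its singular functions. Concentration of quadratic forms is also the hypothesis of Bai and Zhou (2008), of Yaskov's (2016) characterization of the Marchenko–Pastur law, and of the local laws of Fan et al. (2026). Those local laws resolve finer scales than we do. To our knowledge, neither the law for a general kernel nor a characterization of its validity was known.

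Equations of the type (6) below appear in physics as approximations for Euclidean random matrices; see Matsubara and Toyozawa (1961) and the review of Goetschy and Skipetrov (2013). Deterministic equivalents for log-determinants with independent entries are due to Hachem et al. (2007).

## 2. Preliminaries

### 2.1 Notation

Let $(S_1,\mu)$ and $(S_2,\nu)$ be standard Borel probability spaces, and let $k\in L^2(\mu\otimes\nu)$ be real, with norm $\|k\|$. Draw $w_1,\dots,w_n\sim\mu$ and $x_1,\dots,x_m\sim\nu$ independently, and set

$$Y_{ij}=k(w_i,x_j),\qquad M=\frac1mYY^T.\tag{1}$$

The matrix $f(WX)$ is the case $k(w,x)=f(w\cdot x)$ with $w,x\in\mathbb R^{n_0}$.

All of these objects may depend on $m$. Limits are taken along a sequence $m\to\infty$ on which **$n/m$, $m/n$ and $\|k\|$ stay bounded**. Constants $C$ do not depend on $m$.

Write $k_w=k(w,\cdot)\in L^2(\nu)$ and $k_x=k(\cdot,x)\in L^2(\mu)$. Let $K:L^2(\nu)\to L^2(\mu)$ be the integral operator with kernel $k$. Functions also denote multiplication operators.

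### 2.2 Spectral density and the Stieltjes transform

Let $\rho_M$ be the empirical eigenvalue distribution of $M$, and let $d$ be the Lévy distance. For a probability measure $\rho$ on $[0,\infty)$ and $t>0$, put

$$s_\rho(t)=\int\frac{d\rho(\lambda)}{1+t\lambda},\qquad \mathcal V_\rho(t)=\int\log(1+t\lambda)\,d\rho(\lambda)=\int_0^t\frac{1-s_\rho(u)}u\,du.\tag{2}$$

In terms of the Stieltjes transform $G(z)=\int(z-\lambda)^{-1}d\rho$, we have $s_\rho(t)=zG(z)$ at $z=-1/t$. We use three standard facts.

First, for two sequences of measures with bounded means, $d(\rho,\rho')\to0$ is equivalent to $s_\rho-s_{\rho'}\to0$ pointwise, and to $\mathcal V_\rho-\mathcal V_{\rho'}\to0$ pointwise. This follows from tightness and uniqueness of the Stieltjes transform.

Second, a rank-one change of $Y$ moves the distribution function of $\rho_M$ by at most $1/n$. Resampling one $w_i$ or $x_j$ is such a change, so McDiarmid's inequality gives $d(\rho_M,\mathbb E\rho_M)\to0$ almost surely.

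Third, Mirsky's inequality for singular values gives, for Hilbert–Schmidt operators,

$$|\log\det(I+BB^*)-\log\det(I+B'B'^*)|\le\|B-B'\|_{HS}\,(\|B\|_{HS}+\|B'\|_{HS}).\tag{3}$$

### 2.3 Cavity method

It is convenient to treat rows and columns together. Fix $t>0$. Let $S=S_1\sqcup S_2$ carry the measure $\pi=n\mu+m\nu$, of mass $N=n+m$. Define

$$\kappa(w,x)=-\kappa(x,w)=\sqrt{t/m}\;k(w,x),$$

and $\kappa=0$ for two points on the same side. Put $\kappa_\xi=\kappa(\xi,\cdot)$. Norms of functions on $S$ are taken in $L^2(\pi)$, so $\|\kappa_w\|^2=t\|k_w\|^2$ and $\|\kappa_x\|^2=t\frac nm\|k_x\|^2$.

List the $w_i$ and then the $x_j$ as $\xi_1,\dots,\xi_N$. The matrix $H=(\kappa(\xi_p,\xi_q))$ is antisymmetric, and $\det(I+H)=\det(I+tM)$. The matrix $R=(I+H)^{-1}$ is a contraction, with diagonal blocks $(I+tM)^{-1}$ and $(I+tY^TY/m)^{-1}$. Also $R_{pq}=\pm R_{qp}$.

Let $h_p$ be the $p$th row of $H$. Let $R^{(p)}$ be defined like $R$ with the index $p$ deleted, and padded with zeros. Schur complements give, for $v\in\mathbb R^N$,

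$$\frac1{R_{pp}}=1+h_p^TR^{(p)}h_p\in[1,1+|h_p|^2],\qquad \frac{(Rv)_p}{R_{pp}}=v_p-h_p^TR^{(p)}v.\tag{4}$$

We also have

$$R-R^{(p)}=\frac{Re_pe_p^TR}{R_{pp}},\qquad \sum_p\omega_{pq}=1,\quad\text{where }\omega_{pq}=\frac{R_{pq}^2}{R_{qq}}.\tag{5}$$

The last identity is the diagonal of $R+R^T=2R^TR$.

## 3. The Stieltjes transform of $M$

### 3.1 Main result

The two conditions are the following. Primes denote independent copies.

**(A1) Lindeberg's condition.** For every $\epsilon>0$, $\ \mathbb E[k^2\,1\{|k|>\epsilon\sqrt m\}]\to0$.

**(A2) No twins.** There are sets $U_1,U_2$ with $\mu(U_1)\to1$ and $\nu(U_2)\to1$ such that, for every $\epsilon>0$,

$$m\,\mathbb P\big(w,w'\in U_1,\ |\langle k_w,k_{w'}\rangle|>\epsilon\big)\to0,\qquad m\,\mathbb P\big(x,x'\in U_2,\ |\langle k_x,k_{x'}\rangle|>\epsilon\big)\to0.$$

For functions $a:S_1\to(0,1]$ and $b:S_2\to(0,1]$, consider the system

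$$\begin{aligned}\frac1{a(w)}&=1+t\,\big\langle k_w,(b^{-1}+tnK^*aK)^{-1}k_w\big\rangle,\\ \frac1{b(x)}&=1+t\frac nm\big\langle k_x,(a^{-1}+tnKbK^*)^{-1}k_x\big\rangle.\end{aligned}\tag{6}$$

Here $(b^{-1}+B)^{-1}$ means $b^{1/2}(I+b^{1/2}Bb^{1/2})^{-1}b^{1/2}$. When $\log a$ and $\log b$ are square integrable, define

$$\Phi(a,b)=\log\det\big(I+tn\,a^{1/2}KbK^*a^{1/2}\big)+n\!\int(a-1-\log a)\,d\mu+m\!\int(b-1-\log b)\,d\nu.\tag{7}$$

**Theorem 1.**

*(a) For every $t>0$, system (6) has a solution $(a_t,b_t)$, unique up to null sets. There is a probability measure $\rho_k$ on $[0,\infty)$, with mean $\|k\|^2$, such that for all $t>0$*

$$s_{\rho_k}(t)=\int a_t\,d\mu,\qquad n\,\mathcal V_{\rho_k}(t)=\min\Phi=\Phi(a_t,b_t).$$

*(b) For all $k,n,m,t$,*

$$\mathbb E\log\det(I+tM)\le n\,\mathcal V_{\rho_k}(t)+2+\tfrac12\log(nm).\tag{8}$$

*(c) If (A1) and (A2) hold, then $d(\rho_M,\rho_k)\to0$ almost surely. Moreover, for every $t>0$,*

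$$\mathbb E\big|(I+tM)^{-1}_{11}-a_t(w_1)\big|\to0,\qquad \mathbb E\big|(I+tY^TY/m)^{-1}_{11}-b_t(x_1)\big|\to0.\tag{9}$$

*(d) Suppose that*

$$\lim_{\Lambda\to\infty}\limsup_m\int_{\lambda>\Lambda}\lambda\,d\rho_k(\lambda)=0.\tag{U}$$

*Then $d(\rho_M,\rho_k)\to0$ in probability if and only if (A1) and (A2) hold. Condition (U) holds whenever $n\|K\|_{op}^2$ is bounded and $\|k_w\|^2$, $\|k_x\|^2$ are uniformly integrable.*

The proof occupies Section 4. Its main step shows that, without twins, a fresh row has probability $o(1/m)$ of correlating with any given direction. A union bound then makes the off-diagonal entries in a typical row of $R$ small, and this replaces concentration of quadratic forms. Convexity of $\Phi$ supplies stability of (6). The converse comes from analyzing near-equality in (8).

### 3.2 Limiting cases

#### 3.2.1 Homogeneous kernels

When the singular functions of $K$ are evenly spread, (6) becomes a scalar equation.

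**Proposition 2.** *Fix $J$, and let*

$$k(w,x)=\sum_{j=1}^Jc_jD_j^{-1/2}\sum_{\alpha=1}^{D_j}u_{j\alpha}(w)v_{j\alpha}(x),$$

*where $(u_{j\alpha})$ and $(v_{j\alpha})$ are orthonormal families. Suppose that $n/m\to c$, $c_j^2\to\zeta_j$ and $D_j/n\to\psi_j\in[0,\infty]$. Suppose also that $D_j^{-1}\sum_\alpha u_{j\alpha}^2$ and $D_j^{-1}\sum_\alpha v_{j\alpha}^2$ tend to $1$ in $L^2$. Then $s_{\rho_k}(t)\to a$, where $(a,b)\in(0,1]^2$ is the unique solution of*

$$1-a=\sum_{j:\,\psi_j>0}\frac{\zeta_j\,tab}{1+\zeta_j\,tab/\psi_j},\qquad 1-b=c(1-a).\tag{10}$$

The proof is in Appendix A. With one finite positive $\psi_j$, the equation has the form

$$1-a=(\eta-\zeta)\,tab+\frac{\zeta\,tab}{1+\zeta\,tab/\psi},\qquad 1-b=c(1-a).\tag{11}$$

This is the quartic of Pennington and Worah. In their notation $\phi=c\psi$, $P_\psi=a$ and $P_\phi=b$, and their variable $t$ is our $-t/\psi$.

#### 3.2.2 Two degenerate kernels

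Let $n=m$, let $\mu=\nu$ be uniform on $\{1,\dots,m\}$, and let $k$ be a Hadamard matrix. Then (A1) and (U) hold, and the limit of $\rho_k$ solves (11) with $\eta=\zeta=\psi=c=1$. This limit has no atom at zero. Yet $Y$ has a positive fraction of repeated rows. Thus twins occurring with probability $1/m$ already change the spectrum.

For $k\equiv1$, both $\rho_M$ and $\rho_k$ tend to $\delta_0$ although (A2) fails. So (U) cannot simply be dropped from part (d).

## 4. Proof of Theorem 1

Transposing $Y$ and replacing $t$ by $tn/m$ exchanges $a$ and $b$ and preserves $\Phi$. We therefore prove statements about rows only.

### 4.1 The variational problem

Let $A$ be the antisymmetric operator $(Av)(\xi)=\langle\kappa_\xi,v\rangle$ on $L^2(\pi)$. It satisfies $\|A\|_{HS}^2=2tn\|k\|^2=O(N)$. View $g=(a,b)$ as one function on $S$, and set

$$T_g=(g^{-1}+A)^{-1},\qquad\Sigma_g(\xi)=\langle\kappa_\xi,T_g\kappa_\xi\rangle,\qquad r_g=g(1+\Sigma_g)-1.$$

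For $0<g\le1$, antisymmetry gives $\|T_g\|\le1$ and $0\le\Sigma_g(\xi)\le\|\kappa_\xi\|^2$. By block inversion, (6) says exactly that $r_g=0$.

Let $B_g=\sqrt{tn}\,a^{1/2}Kb^{1/2}$ and $L(g)=\log\det(I+B_gB_g^*)$. The singular value decomposition and the Cauchy–Binet formula give

$$e^{L(g)}=\sum_{r\ge0}\frac{(tn)^r}{r!^2}Z_r,\qquad Z_r=\mathbb E\Big[\det\big(k(w_i,x_j)\big)_{i,j\le r}^2\prod_{i\le r}a(w_i)b(x_i)\Big],\tag{12}$$

where $Z_r$ uses $r$ independent points on each side. By Hölder's inequality, $L$ is convex in $\log g$. For bounded $\delta=(\delta_1,\delta_2)$ and $B=B_g$,

$$\frac{d}{d\theta}L(ge^{\theta\delta})\Big|_{\theta=0}=\operatorname{tr}\delta_1B(I+B^*B)^{-1}B^*+\operatorname{tr}\delta_2B^*(I+BB^*)^{-1}B=\int\delta\,g\Sigma_g\,d\pi.\tag{13}$$

The corresponding derivative of $\Phi$ is $\int\delta\,r_g\,d\pi$. Let $\mathcal G$ be the set of $g:S\to(0,1]$ with $\log g\in L^2(\pi)$.

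**Lemma 3.** *System (6) has a unique solution $g_*$, and $g_*$ minimizes $\Phi$ on $\mathcal G$. If $g\in\mathcal G$ and $r_g\in L^2(\pi)$, then*

$$\|g-g_*\|^2\le\|r_g\|\,\|\log(g/g_*)\|.\tag{14}$$

**Proof.** The set $\mathcal I=\{\gamma:-\log(1+\|\kappa_\xi\|^2)\le\gamma(\xi)\le0\}$ is closed, bounded and convex in $L^2(\pi)$. On it, $\gamma\mapsto\Phi(e^\gamma)$ is convex, and it is continuous by (3) and dominated convergence. So it has a minimizer $\gamma=\log g_*$.

The function $\gamma-\log(1+r_{g_*})=-\log(1+\Sigma_{g_*})$ also lies in $\mathcal I$. Let $\delta$ be $-\log(1+r_{g_*})$ clipped to $[-1,1]$. Then $\gamma+\theta\delta\in\mathcal I$ for $0\le\theta\le1$, so $\int\delta\,r_{g_*}d\pi\ge0$. Since $\delta$ and $r_{g_*}$ have opposite signs, $r_{g_*}=0$.

Now let $g,g'\in\mathcal G$ with $r_g\in L^2$, so that $g\Sigma_g=r_g+1-g\in L^2$. Then

$$L(g')\ge L(g)+\int(r_g+1-g)\log(g'/g)\,d\pi.$$

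For bounded $\log(g'/g)$ this is convexity and (13). The general case follows by clipping $\log(g'/g)$ and passing to the limit.

Taking $g=g_*$ gives $\Phi(g')-\Phi(g_*)\ge\int[g'-g_*-g_*\log(g'/g_*)]\,d\pi\ge0$. Adding the inequalities for $(g,g_*)$ and $(g_*,g)$ gives

$$\int(g-g_*)\log(g/g_*)\,d\pi\le\int r_g\log(g/g_*)\,d\pi.$$

The left side is at least $\|g-g_*\|^2$, which proves (14). Every solution of (6) has its logarithm in $\mathcal I$, so (14) gives uniqueness. ∎

Write $F_k(t)=\min\Phi$ and $\bar a_t=\int a_t\,d\mu$. The function $F_k$ is an infimum of concave functions of $t$, and $0\le F_k(t)\le tn\|k\|^2$. Where it is differentiable, its derivative is that of $\Phi$ with the minimizer held fixed. By (13) this gives

$$tF_k'(t)=n(1-\bar a_t)=m\int(1-b_t)\,d\nu,\qquad F_k(t)=n\int_0^t\frac{1-\bar a_u}u\,du.\tag{15}$$

The last integrand is bounded, because $0\le1-a_u(w)\le u\|k_w\|^2$. We will study the gap

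$$\Delta(k)=\frac1n\big(F_k(t)-\mathbb E\log\det(I+tM)\big).$$

### 4.2 An upper bound for every kernel

The next argument is in the spirit of capacity bounds for coefficients of polynomials (Gurvits, 2008).

**Lemma 4.** *For all bounded positive $a,b$ with square-integrable logarithms,*

$$\mathbb E\log\det(I+tM)\le\Phi(a,b)+2+\tfrac12\log(nm).$$

**Proof.** Let $\bar a,\bar b$ be the means of $a,b$. Expanding in minors of $Y$,

$$\mathbb E\Big[\det(I+tM)\prod_ia(w_i)\prod_jb(x_j)\Big]=\sum_r\binom nr\binom mr\Big(\frac tm\Big)^r\bar a^{\,n-r}\,\bar b^{\,m-r}Z_r.$$

From $(n\bar a)^{n-r}/(n-r)!\le e^{n\bar a}$ and $n!\le e\sqrt n\,(n/e)^n$ we get

$$\binom nr\bar a^{\,n-r}\le e\sqrt n\;e^{n(\bar a-1)}\frac{n^r}{r!},$$

and likewise for $m$. By (12), the sum is at most $e^2\sqrt{nm}\,\exp\{n(\bar a-1)+m(\bar b-1)+L(g)\}$. Take logarithms and apply Jensen's inequality. ∎

### 4.3 Concentration of the resolvent diagonal

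We need a continuous form of the Halász–Montgomery inequality from analytic number theory (Montgomery, 1971).

**Lemma 5.** *Let $z\mapsto h_z$ be a measurable map from a finite measure space $(\Omega,\mu)$ into a separable real Hilbert space, with $\|h_z\|^2\le\Lambda$. Suppose that $\mu\{z':|\langle h_z,h_{z'}\rangle|>\epsilon^2/2\}\le\delta$ for every $z$. Then, whenever $\|y\|\le1$,*

$$\mu\{z:|\langle h_z,y\rangle|>\epsilon\}\le2\Lambda\delta/\epsilon^2.$$

**Proof.** Let $\Omega'$ be this set and $\beta$ its measure. Then

$$\epsilon^2\beta^2\le\Big\|\int_{\Omega'}\operatorname{sgn}\langle h_z,y\rangle\,h_z\,d\mu\Big\|^2\le\tfrac12\epsilon^2\beta^2+\Lambda\delta\beta.\qquad∎$$

Call a sequence of kernels *regular* if:

- $\sup_\xi\|\kappa_\xi\|^2\le\Lambda$ for some constant $\Lambda$;
- $\epsilon_m:=\sup|\kappa|\to0$;
- (A2) holds with $U_1=S_1$ and $U_2=S_2$.

Regularity does not depend on $t$. Put $\sigma^2(\xi)=\operatorname{Var}(1/R_{pp}\mid\xi_p=\xi)$, where $p$ is any index on the side of $\xi$.

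**Lemma 6.** *For regular kernels, $\sigma$ is bounded and $\|\sigma\|^2=o(N)$.*

**Proof.** *Step 1: sampling the columns creates no twins.* Let $h(w)=(\kappa(w,\xi_p))_p$, which depends only on $w$ and the $x_j$. For fixed $w,w'$, the product $h(w)\cdot h(w')$ is a sum of independent terms bounded by $\epsilon_m^2$, and its mean is $\langle\kappa_w,\kappa_{w'}\rangle$. The second moments of the terms add up to

$$v(w,w')=\int\kappa_w^2\kappa_{w'}^2\,d\pi\le\Lambda\epsilon_m^2.$$

So the fourth central moment is at most $3v^2+4\epsilon_m^4v\le C\epsilon_m^2v$. Moreover $\iint v\,d\mu\,d\mu\le m\Lambda^2/n^2$. Markov's inequality and (A2) give

$$m\,\mathbb P(|h(w)\cdot h(w')|>\theta)\to0\quad\text{for every }\theta>0.\tag{16}$$

*Step 2: off-diagonal entries are small.* Fix a row index $q$ and constants $\epsilon,\delta,\Lambda'>0$. Condition on all points except $\xi_q$, and let

$$\Omega=\big\{w:\ |h(w)|^2\le\Lambda',\ \ \mu\{w':|h(w)\cdot h(w')|>\epsilon^2/2\}\le\delta/m\big\}.$$

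By (16) and Markov's inequality, the unconditional probability that $\xi_q\notin\Omega$ is at most $\Lambda/\Lambda'+o(1)$. The vectors $R^{(q)}e_p$ have norm at most one and do not depend on $\xi_q$. Applying Lemma 5 on $\Omega$ to each of them gives

$$\mathbb P\Big(\max_{p\ne q}|h_q^TR^{(q)}e_p|>\epsilon\Big)\le\frac\Lambda{\Lambda'}+\frac{2N\Lambda'\delta}{m\epsilon^2}+o(1).$$

Let $m\to\infty$, then $\delta\to0$, then $\Lambda'\to\infty$. By (4), $\omega_{pq}=R_{qq}(h_q^TR^{(q)}e_p)^2$ for $p\ne q$. Since $\omega_{pq}\le1$, we conclude that $\mathbb E\max_{p\ne q}\omega_{pq}\to0$. The same holds for column indices.

*Step 3: the variance.* By (5), $|R_{pp}-R^{(q)}_{pp}|=\omega_{pq}$. The Efron–Stein inequality gives

$$\sum_p\mathbb E\operatorname{Var}(R_{pp}\mid\xi_p)\le\sum_q\mathbb E\sum_{p\ne q}\omega_{pq}^2\le\sum_q\mathbb E\max_{p\ne q}\omega_{pq}=o(N).$$

By exchangeability, each term on the left tends to zero.

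Given $\xi_p$, the quantity $|h_p|^2$ is a sum of independent terms in $[0,\epsilon_m^2]$ with total mean at most $\Lambda$. So every conditional moment of $1/R_{pp}$ is bounded, and in particular $\sigma$ is bounded. If $R'_{pp}$ is a conditionally independent copy of $R_{pp}$, then

$$2\,\mathbb E\sigma^2(\xi_p)=\mathbb E\frac{(R_{pp}-R'_{pp})^2}{(R_{pp}R'_{pp})^2}\le C\big(\mathbb E(R_{pp}-R'_{pp})^2\big)^{1/2}\to0.\qquad∎$$

### 4.4 The self-consistent equation

**Proposition 7.** *For regular kernels, $\Delta(k)\to0$ for every $t$.*

**Proof.** For $v\in L^2(\pi)$ write $\mathbf v=(v(\xi_p))_p$, so that $\mathbb E|\mathbf v|^2=\|v\|^2$. Define contractions $Q,Q_1,Q_2$ on $L^2(\pi)$ by

$$\langle u,Qv\rangle=\mathbb E\,\mathbf u^TR\mathbf v,\qquad\langle u,Q_iv\rangle=\mathbb E\,\mathbf u^TR^{(p)}\mathbf v\quad(p\text{ on side }i).$$

Exchangeability gives $(Qv)(\xi)=\mathbb E[(R\mathbf v)_p\mid\xi_p=\xi]$. It also gives $\mathbb E(R\mathbf v)_p^2\le\|v\|^2/\min(n,m)$, and the same bound for $R^T$. By (4) and (5),

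$$\|Q-Q_i\|\le\frac{1+N\epsilon_m^2}{\min(n,m)}\to0.$$

For $\xi\in S_i$, define $g$ by

$$\frac1{g(\xi)}=\mathbb E\Big[\frac1{R_{pp}}\,\Big|\,\xi_p=\xi\Big]=1+\langle\kappa_\xi,Q_i\kappa_\xi\rangle\in[1,1+\Lambda].$$

We show that $g$ nearly solves (6). Take the conditional expectation of the second identity in (4):

$$\frac{(Qv)(\xi)}{g(\xi)}+\operatorname{Cov}\Big(\frac1{R_{pp}},(R\mathbf v)_p\,\Big|\,\xi_p=\xi\Big)=v(\xi)-(AQ_iv)(\xi).$$

By Cauchy–Schwarz, the covariance equals $\sigma(\xi)(\mathcal Ev)(\xi)$ for a linear contraction $\mathcal E$. Since $A$ exchanges the two sides, we obtain

$$(g^{-1}+A)Q=I-\sigma\mathcal E-A\mathcal D,\qquad\mathcal D=1_{S_2}(Q_1-Q)+1_{S_1}(Q_2-Q).$$

Multiply on the left by $T_g$. Although $A$ may have large norm, $T_gA=I-T_gg^{-1}$ has norm at most $2+\Lambda$. Hence $Q_i=T_g-T_g\sigma\mathcal E+o(1)$ in operator norm. It follows that, uniformly in $\xi$,

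$$|r_g(\xi)|\le|\langle\kappa_\xi,(Q_i-T_g)\kappa_\xi\rangle|\le\sqrt\Lambda\,\|\sigma T_g^*\kappa_\xi\|+o(1).$$

Now $T_g^*A=T_g^*g^{-1}-I=gAT_g^*g^{-1}$. Therefore, by Lemma 6,

$$\int\|\sigma T_g^*\kappa_\xi\|^2d\pi(\xi)=\|\sigma T_g^*A\|_{HS}^2\le(1+\Lambda)^2\|\sigma A\|_{HS}^2\le(1+\Lambda)^2\Lambda\|\sigma\|^2=o(N).$$

So $\|r_g\|^2=o(N)$. Since $|\log(g/g_*)|\le\log(1+\Lambda)$, inequality (14) gives $\|g-g_*\|^2=o(N)$.

Also $|R_{11}-g(w_1)|\le|1/R_{11}-1/g(w_1)|$, which tends to zero in $L^2$. Thus $\mathbb ER_{11}-\bar a_t\to0$ for every $t$. Integrate using (2), (15) and dominated convergence. ∎

### 4.5 Truncation

**Lemma 8.** *When $k$ is replaced by $k'$, each of $F_k(t)/n$ and $\mathbb E\log\det(I+tM)/n$ changes by at most*

*(i) $t\|k-k'\|(\|k\|+\|k'\|)$, in general;*

*(ii) $C(\mu(U_1^c)+\nu(U_2^c))^{1/2}$, if $k'=k1_{U_1\times U_2}$.*

**Proof.** Part (i) follows from (3), since $a,b\le1$.

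For (ii), let $U=U_1\cup U_2$. By (4), deleting the index $p$ lowers $\log\det(I+H)$ by an amount between $0$ and $\log(1+|h_p|^2)\le|h_p|$. Deleting all points outside $U$ therefore costs at most $\pi(U^c)^{1/2}\|A\|_{HS}$ in expectation.

On the deterministic side, (12) gives $F_{k'}\le F_k$. Conversely, let $g$ equal the minimizer for $k'$ on $U$, and $(1+\|\kappa_\xi\|^2)^{-1}$ off $U$. The operators $B_g$ built from $k$ and from $k'$ differ by at most $\pi(U^c)^{1/2}$ in Hilbert–Schmidt norm. Moreover,

$$\int_{U^c}(g-1-\log g)\,d\pi\le\int_{U^c}\|\kappa_\xi\|\,d\pi\le\pi(U^c)^{1/2}\|A\|_{HS}.$$

Using $g$ as a test function and applying (3) gives $F_k\le F_{k'}+C(N\pi(U^c))^{1/2}$. ∎

**Proposition 9.** *Under (A1) and (A2), $\Delta(k)\to0$ for every $t$.*

**Proof.** By (A1), there are $\epsilon_m\to0$ such that $k'=k1\{|k|\le\epsilon_m\sqrt m\}$ satisfies $\|k-k'\|\to0$. Choose $\theta_m\to0$ so slowly that $\|k-k'\|$ and both expressions in (A2), taken at $\epsilon=\theta_m$, are at most $\theta_m^2$.

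Fix $\Lambda$. By Markov's inequality, we may remove measure at most $C/\Lambda+o(1)$ from $U_1$ so that every remaining $w$ satisfies

$$\|k_w\|^2\le\Lambda,\qquad\|k_w-k'_w\|\le\theta_m,\qquad\mu\{w'\in U_1:|\langle k_w,k_{w'}\rangle|>\theta_m\}\le\theta_m/m.$$

Do the same for $U_2$, and put $k''=k'1_{U_1\times U_2}$.

We claim that $k''$ is regular. Only (A2) needs checking. For $w,w'\in U_1$, the product $\langle k''_w,k''_{w'}\rangle=\langle k''_w,k'_{w'}\rangle$ is within $\sqrt\Lambda\,\theta_m$ of $\langle k''_w,k_{w'}\rangle$. Lemma 5 with $y=k''_w/\sqrt\Lambda$ gives, for large $m$,

$$\mu\{w'\in U_1:|\langle k''_w,k_{w'}\rangle|>\epsilon\}\le\frac{2\Lambda^2\theta_m}{m\epsilon^2}=o(1/m).$$

This proves the claim. Proposition 7 and Lemma 8 now give $\limsup|\Delta(k)|\le C\Lambda^{-1/2}$, with $C$ independent of $\Lambda$. ∎

### 4.6 The measure $\rho_k$

We construct $\rho_k$ as the limit of an enlarged model, as is done for free deterministic equivalents (Speicher and Vargas, 2012). Freeze $k,n,m$. Attach to each point an independent uniform label in $\{\pm1\}^J$, take $nJ$ rows and $mJ$ columns, and use the kernel

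$$\tilde k\big((w,u),(x,v)\big)=k(w,x)\,\frac{u\cdot v}{\sqrt J}.$$

Its operator is $K\otimes J^{-1/2}\Pi$, where $\Pi$ projects onto linear functions. Each $\tilde k_{(w,u)}$ is $k_w$ tensored with a unit vector in the range of $\Pi$. So the same pair $(a_t,b_t)$ solves the enlarged system, and $F_{\tilde k}=JF_k$ by (15).

Let $J\to\infty$. The variable $u\cdot v/\sqrt J$ is bounded in $L^4$ and independent of $(w,x)$. So $\tilde k^2$ is uniformly integrable, which gives (A1). The inner product of two rows is $V/\sqrt J$, where $V=\langle k_w,k_{w'}\rangle\,u\cdot u'/\sqrt J$. The square of $V$ is uniformly integrable for the same reason. Hence $J\,\mathbb P(|V|>\epsilon\sqrt J)\to0$, which gives (A2).

The expected spectral measures of the enlarged models have mean $\|k\|^2$. By Proposition 9, any weak limit point $\rho_k$ satisfies $\mathcal V_{\rho_k}=F_k/n$. In particular $F_k$ is differentiable everywhere, and (15) gives $s_{\rho_k}(t)=\bar a_t$.

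Next, (13) gives $n(1-\bar a_t)=\operatorname{tr}BB^*(I+BB^*)^{-1}$ for $B=B_{g_*}$. Therefore

$$\|k\|^2\ge\frac{1-\bar a_t}t\ge\frac1{1+tn\|K\|_{op}^2}\,\mathbb E\frac{k(w,x)^2}{(1+t\|k_w\|^2)(1+t\frac nm\|k_x\|^2)}.\tag{17}$$

Letting $t\to0$ shows that $\rho_k$ has mean $\|k\|^2$. This proves (a). Lemma 4 now gives (b). Proposition 9 and Section 2.2 give the first claim of (c).

For later use, put

$$\chi(t)=\|k\|^2-\frac{1-\bar a_t}t=\int\frac{t\lambda^2}{1+t\lambda}\,d\rho_k.$$

Condition (U) is equivalent to $\lim_{t\to0}\limsup_m\chi(t)=0$. By (15), it is invariant under transposition. By (17),

$$\chi(t)\le tn\|K\|_{op}^2\|k\|^2+\mathbb E\|k_w\|^2\min(1,t\|k_w\|^2)+\mathbb E\|k_x\|^2\min(1,t\tfrac nm\|k_x\|^2).$$

This proves the last sentence of (d).

### 4.7 Near-equality in the upper bound

The next lemma completes (c). It assumes neither (A1) nor (A2), so it also starts the converse.

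**Lemma 10.** *If $\Delta(k)\to0$ at some $t$, then (9) holds at that $t$.*

**Proof.** Write $(a,b)=(a_t,b_t)$. We perturb the model in two ways and apply Lemma 4.

*Adding rows.* Fix $\theta>0$, add $r=\lceil\theta n\rceil$ rows, and keep the test functions $(a,b)$. By concavity in $n$ and (13), $L$ increases by at most $r(1-\bar a_t)$. So $\Phi$ increases by at most $-r\int\log a\,d\mu$.

Let $R^{[j]}$ be the resolvent with $j$ rows. The $j$th row adds $-\log R^{[j]}_{jj}$ to the log-determinant. Lemma 4 and $\Delta(k)\to0$ therefore give

$$-\sum_{j=n+1}^{n+r}\mathbb E\log R^{[j]}_{11}\le-r\int\log a\,d\mu+o(n).$$

By (5) and exchangeability, each increment $R^{[j]}_{11}-R^{[j-1]}_{11}$ is nonnegative and has mean at most $1/n$. Also $\mathbb E(1/R_{11})\le1+t\|k\|^2$. Using $\log(1+y)\le\sqrt y$ and Cauchy–Schwarz, we get $\mathbb E\log(R^{[j]}_{11}/R_{11})\le C\sqrt{r/n}$. Divide by $r$, let $m\to\infty$, and then let $\theta\to0$:

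$$\limsup\mathbb E\log\frac{a(w_1)}{R_{11}}\le0.\tag{18}$$

*Changing the diagonal.* Fix $\Lambda\ge1$. Put $a_\Lambda=\max(a,1/\Lambda)$ and $\beta=1+\theta/a_\Lambda$. Lemma 4, applied to the kernel $\beta(w)^{-1/2}k(w,x)$ with test functions $(\beta a,b)$, gives

$$\mathbb E\log\det\big(\operatorname{diag}\beta(w_i)+tM\big)\le\mathbb E\log\det(I+tM)+n\theta+o(n).$$

Since $\log(1+y)\ge y-y^2$ for $y\ge0$, the first log-determinant exceeds the second by at least $\theta(1-\theta\Lambda)\sum_{i\le n}R_{ii}/a_\Lambda(w_i)$. Letting $\theta\to0$ after $m\to\infty$, we find that $u=R_{11}/a_\Lambda(w_1)$ satisfies $\limsup\mathbb Eu\le1$.

Combine this with (18) and with $\int\log(a_\Lambda/a)\,d\mu\le\int(\Lambda a)^{-1}d\mu\le C/\Lambda$. The result is

$$\limsup\mathbb E(\sqrt u-1)^2\le\limsup\mathbb E(u-1-\log u)\le C/\Lambda.$$

Finally $|R_{11}-a(w_1)|\le2|\sqrt u-1|+1/\Lambda$, and $\Lambda$ is arbitrary. ∎

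### 4.8 Necessity of the two conditions

Assume (U), and that $d(\rho_M,\rho_k)\to0$ in probability. By Section 2.2, $\Delta(k)\to0$ for every $t$. So (9) holds for every $t$. Put

$$M_t=tM^2(I+tM)^{-1}=M-\frac{I-(I+tM)^{-1}}t.$$

Then $0\preceq M_t\preceq M$ and $\mathbb E(M_t)_{11}=\chi(t)+o(1)$.

**Lindeberg's condition.** The function $\|k_w\|^2-(1-a_t(w))/t$ is nonnegative and has mean $\chi(t)$. It follows that

$$\mathbb E(\|k_w\|^2-1/t)_+\le\chi(t),\qquad\mathbb E\big|M_{11}-\|k_{w_1}\|^2\big|\le2\chi(t)+o(1).$$

By (U), $\|k_w\|^2$ is uniformly integrable and $M_{11}-\|k_{w_1}\|^2\to0$ in $L^1$.

We now follow the classical argument for Raikov's theorem. Let $\lambda(w)=m\int(1-e^{-k(w,x)^2/m})\,d\nu(x)$, so that $0\le\lambda(w)\le\|k_w\|^2$. Uniformly in $w_1$,

$$\mathbb E[e^{-M_{11}}\mid w_1]=(1-\lambda(w_1)/m)^m=e^{-\lambda(w_1)}+o(1).$$

Hence $\|k_w\|^2-\lambda(w)\to0$ in probability, and then in $L^1$ by uniform integrability. This says that $m\,\mathbb E(y-1+e^{-y})\to0$ for $y=k^2/m$. Since $y-1+e^{-y}\ge c_\epsilon\,y1\{y>\epsilon^2\}$ for some $c_\epsilon>0$, (A1) follows.

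**No twins.** Fix $\epsilon,\Lambda>0$, and put

$$\mathcal T(w)=\{w':\|k_{w'}\|^2\le\Lambda,\ |\langle k_w,k_{w'}\rangle|>\epsilon\},\qquad\tau(w)=(n-1)\,\mu(\mathcal T(w)).$$

We claim that $\tau\to0$ in probability. If not, then $\mu(\tau>\delta)\ge\delta$ along a subsequence, for some $\delta>0$. Define a law $\mathbb P'$ that plants a twin. Draw $w_1$ from $\mu$ conditioned on $\tau>\delta$. Then draw $w_2$ from $\mu$ conditioned on $\mathcal T(w_1)$. Draw all other points as before.

For events that do not involve $w_2$, we have $\mathbb P'\le\mathbb P/\delta$. On events symmetric in $w_2,\dots,w_n$, the law $\mathbb P'$ has density

$$\frac{1\{\tau(w_1)>\delta\}}{\mu(\tau>\delta)}\cdot\frac{\#\{i\ge2:w_i\in\mathcal T(w_1)\}}{\tau(w_1)}.$$

Its second moment is at most $\delta^{-1}(1+\delta^{-1})$. So $\mathbb P'\le C_\delta\,\mathbb P^{1/2}$ on such events.

Under $\mathbb P$, both $R_{11}-a_t(w_1)$ and $R^{(2)}_{11}-a_t(w_1)$ tend to zero in probability, because $\mathbb E\omega_{12}\le1/(n-1)$. The first is symmetric in $w_2,\dots,w_n$, and the second does not involve $w_2$. So both tend to zero under $\mathbb P'$, and hence so does $R_{12}^2\le R_{11}-R_{11}^{(2)}$. Now

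$$|M_{12}|\le|R_{12}|/t+\sqrt{(M_t)_{11}M_{22}}.$$

Here $\mathbb E'M_{22}\le\Lambda$, and for every $\theta>0$,

$$\mathbb P'\big((M_t)_{11}>\theta\big)\le C_\delta\sqrt{\chi(t)/\theta}+o(1).$$

Letting $m\to\infty$ and then $t\to0$ shows that $M_{12}\to0$ in $\mathbb P'$-probability.

On the other hand, (A1) provides $k'=k1\{|k|\le\epsilon_m\sqrt m\}$ with $\epsilon_m\to0$ and $\|k-k'\|\to0$. Given $w_1,w_2$, the average $m^{-1}\sum_jk'(w_1,x_j)k(w_2,x_j)$ has variance at most $\epsilon_m^2\Lambda$. Therefore

$$\mathbb E'\big|M_{12}-\langle k_{w_1},k_{w_2}\rangle\big|\le\sqrt\Lambda\,\big(\epsilon_m+2\|k-k'\|/\delta\big)\to0.$$

Since $|\langle k_{w_1},k_{w_2}\rangle|>\epsilon$ under $\mathbb P'$, this is a contradiction, and the claim holds.

Choose $\theta_m\to0$ so slowly that $\mu(\tau>\theta_m)\to0$ when $\epsilon=\theta_m$ and $\Lambda=1/\theta_m$. The set $U_1=\{w:\|k_w\|^2\le1/\theta_m,\ \tau(w)\le\theta_m\}$ satisfies (A2). Transposition gives $U_2$. This completes the proof of Theorem 1. ∎

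## 5. Applications

In this section $Y=f(WX)$, with $W\in\mathbb R^{n\times n_0}$ and $X\in\mathbb R^{n_0\times m}$ independent.

### 5.1 Finite variance at every polynomial scale

Let $f_j$ be the coefficients of $f$ in the orthonormal Hermite basis.

**Corollary 11.** *Let $\sqrt{n_0}\,W$ and $X$ have i.i.d. entries, drawn from two fixed laws with mean zero and variance one. Assume one of the following:*

*(i) $f$ is continuous almost everywhere and $f(w\cdot x)^2$ is uniformly integrable;*

*(ii) both laws are Gaussian and $f$ is any square-integrable function of a standard Gaussian.*

*Suppose that $n/m\to c$ and, for some integer $\ell\ge1$, that $n_0^{\ell-1}/n\to0$ and $\binom{n_0}\ell/n\to\psi\in(0,\infty]$. Then $\rho_M$ converges almost surely to the law given by (11), with*

$$\zeta=f_\ell^2,\qquad\eta=\sum_{j\ge\ell}f_j^2.$$

The proof is in Appendix B. Uniform integrability is automatic when $|f(z)|\le C(1+|z|)$. So ReLU, tanh and the sign function need nothing beyond finite variance. Case (ii) with $\ell=1$ contains the theorem of Pennington and Worah.

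### 5.2 Dependent weights and data

**Corollary 12.** *Let the rows $w$ of $W$ and the columns $x$ of $X$ be i.i.d. and centered. Suppose that $\sqrt{n_0}\,w$ and $x$ satisfy the Poincaré inequality $\operatorname{Var}\varphi\le C\,\mathbb E|\nabla\varphi|^2$. Let $f$ be Lipschitz, and let $\log m=o(\sqrt{n_0})$. Then $d(\rho_M,\rho_k)\to0$ almost surely, where*

$$k(w,x)=f(w\cdot x)-\mathbb E_wf(w\cdot x)-\mathbb E_xf(w\cdot x)+\mathbb Ef(w\cdot x).$$

**Proof.** The centering changes $Y$ by rank at most two. A Poincaré inequality gives exponential tails for Lipschitz functions (Gromov and Milman, 1983). In particular $\mathbb E(w\cdot x)^4\le C$, which gives (A1).

The covariance of $x$ is bounded, so $\|k_w-k_{w'}\|\le C|w-w'|$. For fixed $y$, the function $w'\mapsto\langle y,k_{w'}\rangle$ is therefore centered and $C\|y\|$-Lipschitz. Its modulus exceeds $\epsilon$ with probability at most $C\exp(-\epsilon\sqrt{n_0}/(C\|y\|))$. Take $y=k_w$ and $U_1=\{\|k_w\|\le\Lambda_m\}$, with $\Lambda_m\to\infty$ slowly. This gives (A2) for rows, and columns are symmetric. ∎

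### 5.3 Sparse weights and data

**Corollary 13.** *Let $W$ and $X$ have i.i.d. symmetric entries in $\{0,\pm1\}$, nonzero with probabilities $p_w\to0$ and $p_x\to0$. Suppose that $n_0p_wp_x\to\beta$, $n_0/n\to\psi$ and $n/m\to c$, with all three limits in $(0,\infty)$. Let $Z$ be the difference of two independent Poisson variables of mean $\beta/2$. For $f$ of polynomial growth, put $\eta=\operatorname{Var}f(Z)$ and*

$$\zeta_1=\tfrac\beta4\big(\mathbb E[f(Z+1)-f(Z-1)]\big)^2,\qquad\zeta_2=\tfrac\beta4\big(\mathbb E[f(Z+1)+f(Z-1)-2f(Z)]\big)^2.$$

*Then $\rho_M$ converges almost surely to the law with $s(t)=a$, where*

$$1-a=(\eta-\zeta_1-\zeta_2)\,tab+\sum_{i=1}^2\frac{\zeta_i\,tab}{1+\zeta_i\,tab/\psi},\qquad1-b=c(1-a).$$

The proof is in Appendix C. Clearing denominators gives, generically, an equation of degree six in $a$. Expanding at $t=0$ shows that the second moment is $(1+c)\eta^2+(\zeta_1^2+\zeta_2^2)/\psi$. The Marchenko–Pastur law of ratio $c$ therefore appears exactly when $\zeta_1=\zeta_2=0$.

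In the Gaussian model every even activation gives that law. Here $f(z)=|z|$ does not, since $\zeta_2=\beta\,\mathbb P(Z=0)^2>0$.

## 6. Conclusions

The quartic equation for $f(WX)$ is the homogeneous case of system (6), which is defined for every square-integrable kernel. When no variance escapes to infinity, this system describes the spectrum exactly when large entries and twins are both negligible.

Our results concern one layer and the global spectrum. We have not addressed rates of convergence or extreme eigenvalues. When twins are present, (8) still bounds the log-determinant, but we do not identify the limit.

## Appendix A. The scalar equation

We prove Proposition 2. Eliminate $b$ from (10), and let $a$ range over $[\max(0,1-1/c),1]$. The left side decreases strictly from a positive value to zero. The right side is nondecreasing and starts at zero. So there is a unique solution, and it has $a,b>0$.

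Let $g=(a,b)$ be this pair of constants. Since $K^*Kv_{j\alpha}=(c_j^2/D_j)v_{j\alpha}$,

$$a\,\Sigma_g(w)=\sum_j\frac{c_j^2\,tab}{1+c_j^2\,tab\,n/D_j}\cdot\frac1{D_j}\sum_\alpha u_{j\alpha}(w)^2.$$

The formula for $b\,\Sigma_g(x)$ is the same, with $v$ in place of $u$ and a factor $n/m$. Hence $\|r_g\|^2=o(N)$. Also $\|\log g_*\|^2\le\|A\|_{HS}^2=O(N)$. Inequality (14) gives $\bar a_t\to a$. ∎

The solution of (10) is continuous in the $\zeta_j$. By Lemma 8(i) and Section 2.2, in the next two appendices we may therefore replace a kernel by arbitrarily accurate $L^2$ approximations. We may also discard constants, which have rank one.

## Appendix B. Hermite expansion

We prove Corollary 11. Write $\hat w=\sqrt{n_0}\,w$ and $D_j=\binom{n_0}j$, and define the orthonormal kernels

$$k_j(w,x)=D_j^{-1/2}\sum_{|I|=j}\ \prod_{\alpha\in I}\hat w_\alpha x_\alpha.$$

*Case (i).* We use the classical convergence of symmetric polynomials to Hermite polynomials (Rubin and Vitale, 1980). The first power sum of the variables $w_\alpha x_\alpha$ tends in law to a standard Gaussian $\Gamma$. The second tends to $1$, and the higher ones tend to $0$ because $\max_\alpha|w_\alpha x_\alpha|\to0$ in probability. By Newton's identities, $(k_1,\dots,k_J)$ converges in law to the first $J$ orthonormal Hermite polynomials of $\Gamma$.

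The products $f(k_1)k_j$ are uniformly integrable, since $f(k_1)^2$ is and $\|k_j\|=1$. Therefore

$$\Big\|f(w\cdot x)-f_0-\sum_{j=1}^Jf_jk_j\Big\|^2\to\sum_{j>J}f_j^2.$$

Next, truncate, recenter and rescale the entries of $\hat w$ and $x$ at a fixed level. Let $\varrho,\varrho'$ be the correlations between the old and new entries. The kernel $k_j$ changes by $2-2(\varrho\varrho')^j$ in squared norm, which is arbitrarily small, uniformly in $n_0$. So it suffices to treat $k=\sum_{j=1}^Jf_jk_j$ with bounded entries.

This kernel converges in law, and its second moment equals that of the limit. So $k^2$ is uniformly integrable and (A1) holds. The inner product

$$\langle k_w,k_{w'}\rangle=\sum_{j=1}^Jf_j^2D_j^{-1}\sum_{|I|=j}\ \prod_{\alpha\in I}\hat w_\alpha\hat w'_\alpha$$

is centered and changes by $O(1/n_0)$ when one coordinate changes. By McDiarmid's inequality, its modulus exceeds $\epsilon$ with probability exponentially small in $n_0$. Since $m=O(n_0^\ell)$, (A2) holds.

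Bounded differences also give $D_j^{-1}\sum_{|I|=j}\prod_{\alpha\in I}\hat w_\alpha^2\to1$ in $L^2$, and likewise for $x$. Apply Theorem 1 and Proposition 2, with $\psi_j=0$ for $j<\ell$, $\psi_\ell=\psi$, and $\psi_j=\infty$ for $j>\ell$.

*Case (ii).* Multiply the kernel by the indicator of the event

$$|w\cdot x|\le\log n_0,\qquad\big||x|^2/n_0-1\big|\le n_0^{-1/3}.$$

Its complement has superpolynomially small probability, so almost surely $Y$ is eventually unchanged. On this event, for large $n_0$, the density of $w\cdot x$ given $x$ is at most twice the standard Gaussian density. For bounded continuous $\tilde f$, the new kernel is thus within $\sqrt2\,\|f(\Gamma)-\tilde f(\Gamma)\|_{L^2}+o(1)$ of $\tilde f(w\cdot x)$. Such functions are dense, and case (i) applies to them. ∎

## Appendix C. Expansion in the sparse model

We prove Corollary 13. The variable $w\cdot x$ converges to $Z$ in law, with all moments. Polynomials are dense in $L^2(Z)$, because $Z$ has exponential moments. So we may take $f$ to be a polynomial, of degree $J$.

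Put $y_\alpha=w_\alpha x_\alpha$ and $p=p_wp_x$. An orthonormal basis for functions of $y_\alpha$ is given by $1$ and

$$e_1^p(y)=\frac y{\sqrt p},\qquad e_2^p(y)=\frac{y^2-p}{\sqrt{p(1-p)}}.$$

By symmetry in the coordinates,

$$f(w\cdot x)-\mathbb Ef(w\cdot x)=\sum_{1\le i+j\le J}c_{ij}D_{ij}^{-1/2}\sum_{I,I'}\ \prod_{\alpha\in I}e_1^p(y_\alpha)\prod_{\alpha\in I'}e_2^p(y_\alpha).$$

The inner sum runs over the $D_{ij}\asymp n_0^{i+j}$ pairs of disjoint sets of sizes $i$ and $j$. We have $\sum c_{ij}^2\to\eta$. Conditioning on $y_1$ gives $c_{10}^2\to\zeta_1$ and $c_{01}^2\to\zeta_2$. Passing to subsequences, we may assume that every $c_{ij}$ converges.

The function $e_1^p(y_\alpha)$ factors as $e_1^{p_w}(w_\alpha)e_1^{p_x}(x_\alpha)$. The correlation of $e_2^p(y_\alpha)$ with $e_2^{p_w}(w_\alpha)e_2^{p_x}(x_\alpha)$ is $\sqrt{(1-p_w)(1-p_x)/(1-p)}$, which tends to $1$. Substituting this product changes the kernel by $o(1)$ in $L^2$, so (A1) holds. The new kernel has the form required in Proposition 2.

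Consider the average of the squared functions $u_{I,I'}(w)^2$ in one group $(i,j)$. Two terms that share $r\ge1$ coordinates have covariance $O(p_w^{-r})$, and such pairs form a fraction $O(n_0^{-r})$ of all pairs. Since $n_0p_w\to\infty$, the average tends to $1$ in $L^2$.

The contribution of the group $(i,j)$ to $\langle k_w,k_{w'}\rangle$ has second moment $O(1/D_{ij})$. This is $o(1/m)$ when $i+j\ge2$. When $i+j=1$, the contribution is an average of $n_0$ independent centered terms, with fourth moment $O(n_0^{-2}+n_0^{-3}p_w^{-2})=o(1/m)$. The same estimates hold for $x$, so (A2) holds. Theorem 1 and Proposition 2 finish the proof. ∎

## References

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

L. Benigni and S. Péché. Eigenvalue distribution of some nonlinear models of random matrices. *Electronic Journal of Probability*, 2021.

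I. Dabo and C. Male. A traffic approach for profiled Pennington–Worah matrices. Preprint, 2024.

L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

S. Dubova, Y. M. Lu, B. McKenna and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280, 2023.

Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

A. Goetschy and S. E. Skipetrov. Euclidean random matrices and their applications in physics. arXiv:1303.2880, 2013.

M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 1983.

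A. Guionnet and V. Piccolo. Global law of conjugate kernel random matrices with heavy-tailed weights. arXiv:2502.18428, 2025.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, 2008.

W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 2007.

H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 2018.

Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. Preprint, 2022.

T. Matsubara and Y. Toyozawa. Theory of impurity band conduction in semiconductors. *Progress of Theoretical Physics*, 1961.

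H. L. Montgomery. *Topics in Multiplicative Number Theory*. Springer, 1971.

J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

V. Piccolo and D. Schröder. Analysis of one-hidden-layer neural networks via the resolvent method. *NeurIPS*, 2021.

H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Annals of Statistics*, 1980.

R. Speicher and C. Vargas, with an appendix by T. Mai. Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory. *Random Matrices: Theory and Applications*, 2012.

P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability*, 2016.
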